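# Expected Shapley-Like Scores versus Expected Values: A Classification of Coefficient Functions and Applications to Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected Shapley-like scores measure the contribution of a variable to a Boolean function when variables are present independently at random. Karmakar, Monet, Senellart and Bressan reduced their computation to that of expected values, and left open for which coefficient functions the converse holds. We classify all polynomial-time coefficient functions, of arbitrary sign, by their *delay* $d(m)$: the least number of irrelevant players that must join a conjunction of $m$ variables for its members to receive a nonzero score. The two problems are equivalent on all classes whose value at the empty set is computable in polynomial time if and only if $d$ is identically zero. They are equivalent on all classes that can be evaluated in polynomial time if and only if $d(m)\le 1$ for all but finitely many $m$; here necessity assumes that #SAT is hard at almost all input lengths. For classes closed under adding irrelevant variables, a polynomial bound replaces both thresholds. In probabilistic databases, we show that expected Banzhaf values are equivalent to probabilistic query evaluation for every Boolean query, and that the same holds for all scores of polynomially bounded delay when the query is closed under homomorphisms.

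## 1 Introduction

The Shapley value [19] and the Banzhaf value [4] assess a player of a cooperative game by a weighted sum of its marginal contributions. In data management, the players are facts and the game is a query [7, 11, 15]. When the data is uncertain, the set of players is random, and one considers the expectation of the score [8].

Karmakar, Monet, Senellart and Bressan [16] studied this expectation for all *Shapley-like* scores, in which a coefficient $c(k,\ell)$ weighs the coalitions of size $\ell$ in a game with $k$ players. Their main theorem reduces expected scores to expected values, for every class of Boolean functions and every polynomial-time $c$. They prove a converse for two coefficient functions. For Shapley, it holds whenever the value on the empty set is easy to compute. For Banzhaf, it needs two closure properties, which the class defined by a database query may lack. They leave open both the converse for general $c$ and the Banzhaf case for arbitrary queries.

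This paper answers both questions. The answer to the first depends on a single parameter, the delay $d_c$, defined from the scores of conjunctions. The table gives the condition under which expected scores and expected values are equivalent on *every* class of the indicated kind. "Almost all" means all but finitely many.

| Computable in polynomial time | No closure assumption | Closed under adding irrelevant variables |
|---|---|---|
| the value $\varphi(\emptyset)$ | $d_c(m)=0$ for all $m$ | $d_c(m)\le\mathrm{poly}(m)$ for all $m$ |
| every value $\varphi(E)$ | $d_c(m)\le1$ for almost all $m$ | $d_c(m)\le\mathrm{poly}(m)$ for almost all $m$ |

After the definitions of Section 2, we prove this classification in Section 3 (Theorem 3.4). Sufficiency is unconditional, and so is necessity in the first row. Necessity in the second row assumes that #SAT is hard at almost all lengths. We also sharpen the reduction of [16]: expected scores reduce to certain homogeneous parts of the expected value, and are equivalent to them when irrelevant variables can be added (Theorem 3.9).

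In Section 4 we deduce an algorithm that computes all $n$ expected scores of a deterministic and decomposable circuit $C$ in $O(|C|n^2+n^3)$ arithmetic operations, given the coefficients. The bound in [16] is $O(|C|n^5)$ for one score. Section 5 treats probabilistic databases. It settles the Banzhaf case for all Boolean queries (Corollary 5.1) and shows that, for queries closed under homomorphisms, polynomial delay suffices even when no fact is irrelevant (Theorem 5.2). Related work is discussed in Section 6.

## 2 Preliminaries

We write $[\mathcal P]$ for $1$ if the statement $\mathcal P$ holds and $0$ otherwise. Throughout, $V$ is a finite set of variables and $n=|V|$.

**Boolean functions.** A Boolean function is a map $\varphi:2^V\to\{0,1\}$. A *class* $\mathcal F$ is a set of representations of Boolean functions, each of which lists its variables. For $h:2^V\to\mathbb Q$ and a set $T$ of new variables, the *padded* function $h^T$ on $V\cup T$ is given by $h^T(E)=h(E\cap V)$. We call $\mathcal F$

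- *reasonable* [16] if $\varphi(\emptyset)$ is computable from $\varphi$ in polynomial time;
- *evaluable* if $\varphi(E)$ is computable from $\varphi$ and $E$ in polynomial time;
- *closed under padding* if a representation of $\varphi^T$ in $\mathcal F$ is computable from $\varphi$ and $T$ in polynomial time.

**Expected values.** For a rational vector $p\in[0,1]^V$, let
$$\Pi_p(Z)=\prod_{y\in Z}p_y\prod_{y\in V\setminus Z}(1-p_y),\qquad \mathsf{EV}(h,p)=\sum_{Z\subseteq V}\Pi_p(Z)\,h(Z).$$
The vector $p[x\mapsto e]$ is $p$ with $p_x$ replaced by $e$. The problem $\mathsf{EV}(\mathcal F)$ asks for $\mathsf{EV}(\varphi,p)$, given $\varphi\in\mathcal F$ and $p$.

The *Möbius coefficients* $\hat h(S)=\sum_{E\subseteq S}(-1)^{|S|-|E|}h(E)$ are the unique numbers with $h(Z)=\sum_{S\subseteq Z}\hat h(S)$ for all $Z$. Those of $h^T$ agree with those of $h$ on subsets of $V$ and vanish elsewhere. Taking expectations gives the multilinear extension [17]:
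$$\mathsf{EV}(h,p)=\sum_{m=0}^n\mathsf L_m(h,p),\qquad\text{where }\ \mathsf L_m(h,p)=\sum_{|S|=m}\hat h(S)\prod_{y\in S}p_y. \tag{1}$$
We call $\mathsf L_m$ the $m$-th *layer*.

**Expected Shapley-like scores.** A *coefficient function* is a map $c:\mathbb N\times\mathbb N\to\mathbb Q$. It is *tractable* if it is computable in polynomial time on unary arguments. For $x\in Z\subseteq V$, let
$$\mathsf{Score}_c(h,Z,x)=\sum_{E\subseteq Z\setminus\{x\}}c(|Z|,|E|)\,\big(h(E\cup\{x\})-h(E)\big),$$
and let the score be $0$ when $x\notin Z$. The *expected score* is
$$\mathsf{EScore}_c(h,p,x)=\sum_{Z\subseteq V}\Pi_p(Z)\,\mathsf{Score}_c(h,Z,x).$$

> **PROBLEM:** $\mathsf{EScore}_c(\mathcal F)$
> **INPUT:** A function $\varphi\in\mathcal F$, probabilities $p$, and a variable $x$
> **OUTPUT:** $\mathsf{EScore}_c(\varphi,p,x)$

**Reductions.** We write $\le_{\mathsf P}$ and $\equiv_{\mathsf P}$ for polynomial-time Turing reducibility and equivalence. An algorithm for a class need only be correct on members of the class, and a reduction calls its oracle on members only. For tractable $c$, the coefficients used on an instance have a common denominator of polynomial length. Our reductions apply a bounded number of rounds of interpolation and linear algebra, so all numbers have polynomial length.

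Some negative results use the following almost-everywhere form of the hardness of counting. Here $\#\psi$ is the number of models of $\psi$.

> **(H)** There is no polynomial-time algorithm that, for infinitely many $s$, returns $\#\psi$ on all inputs $(\psi,1^s)$ where $\psi$ is a CNF of size at most $s$.

## 3 Equivalence with Expected Values

We first introduce the parameter that governs the classification.

**Definition 3.1.** For $1\le m\le k$, let
$$\mu_c(k,m)=\sum_{i=0}^{k-m}\binom{k-m}{i}\,c(k,m-1+i).$$
For $m\ge1$, the *delay* $d_c(m)$ is the least $d\ge0$ such that $\mu_c(m+d,m)\ne0$, or $\infty$ if there is none.

**Fact 3.2.** *For all $h$ and all $x\in Z\subseteq V$,*
$$\mathsf{Score}_c(h,Z,x)=\sum_{S:\ x\in S\subseteq Z}\mu_c(|Z|,|S|)\,\hat h(S).$$

*Proof.* By linearity, it suffices to take $h(E)=[S\subseteq E]$. The score is then zero unless $x\in S\subseteq Z$. In that case the marginal contribution of $x$ is $1$ on the sets that contain $S\setminus\{x\}$ and $0$ on the others. There are $\binom{|Z|-|S|}{i}$ such sets of size $|S|-1+i$. ∎

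In particular, $d_c(m)=0$ means that $c(m,m-1)\ne0$. Likewise, $d_c(m)\le1$ means that $c(m,m-1)\neq0$ or $c(m+1,m-1)+c(m+1,m)\ne0$.

**Example 3.3.** The following delays are read off the definition.

| Score | $c(k,\ell)$ | $d_c(m)$ |
|---|---|---|
| Shapley | $\ell!\,(k-\ell-1)!/k!$ | $0$ |
| Banzhaf | $1$ | $0$ |
| leave-$j$-out, $j\ge1$ | $[\ell=k-j]$ | $j-1$ |
| half-size coalitions | $[\ell=\lfloor(k-1)/2\rfloor]$ | $m-1$ |
| logarithmic coalitions | $[2^\ell\le k]$ | $2^{m-1}-m$ |

Our main result is the following.

**Theorem 3.4.** *Let $c$ be a tractable coefficient function. Then $\mathsf{EScore}_c(\mathcal F)\equiv_{\mathsf P}\mathsf{EV}(\mathcal F)$ holds*

1. *for every reasonable class if and only if $d_c(m)=0$ for all $m$;*
2. *for every evaluable class if and only if $d_c(m)\le1$ for almost all $m$;*
3. *for every reasonable class closed under padding if and only if some polynomial bounds $d_c(m)$ for all $m$;*
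4. *for every evaluable class closed under padding if and only if some polynomial bounds $d_c(m)$ for almost all $m$.*

*The "only if" directions of Cases 2 and 4 assume (H). The other six implications are unconditional.*

Some assumption is needed in Cases 2 and 4: if #SAT were solvable in polynomial time, both problems would be too, on every evaluable class.

Section 3.1 gives the reduction to expected values. Sections 3.2 and 3.3 prove that the four conditions are sufficient for the converse, and Section 3.4 that they are necessary.

### 3.1 From Expected Scores to Layers

We pass through the following intermediate problem, in which $k$ may exceed $n$.

> **PROBLEM:** $\mathsf{Layer}_c(\mathcal F)$
> **INPUT:** A function $\varphi\in\mathcal F$, probabilities $p$, and integers $1\le m\le k$ in unary
> **OUTPUT:** $\mu_c(k,m)\,\mathsf L_m(\varphi,p)$

The next statement refines [16, Theorem 3.1].

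**Proposition 3.5.** *For every tractable $c$ and every class $\mathcal F$,*
$$\mathsf{EScore}_c(\mathcal F)\le_{\mathsf P}\mathsf{Layer}_c(\mathcal F)\le_{\mathsf P}\mathsf{EV}(\mathcal F).$$
*The first reduction only makes calls on the input function, with $k\le n$.*

*Proof.* By (1), $\mathsf{EV}(\varphi,tp)=\sum_m t^m\,\mathsf L_m(\varphi,p)$. Interpolating at $n+1$ values $t\in[0,1]$ gives the second reduction.

For the first, let
$$N^x_{k,m}=\sum_{S\ni x,\ |S|=m}\hat\varphi(S)\sum_{Z\supseteq S,\ |Z|=k}\Pi_p(Z).$$
By Fact 3.2,
$$\mathsf{EScore}_c(\varphi,p,x)=\sum_{1\le m\le k\le n}\mu_c(k,m)\,N^x_{k,m}. \tag{2}$$
For $z>0$, put $\gamma_y=1-p_y+zp_y$, $\Gamma_z=\prod_y\gamma_y$, and $p^z_y=zp_y/\gamma_y\in[0,1]$. Then
$$\sum_{Z\supseteq S}z^{|Z|}\Pi_p(Z)=\prod_{y\in S}zp_y\prod_{y\notin S}\gamma_y=\Gamma_z\prod_{y\in S}p^z_y,$$
and hence
$$\sum_{j=0}^n N^x_{j,m}\,z^j=\Gamma_z\,\big(\mathsf L_m(\varphi,p^z)-\mathsf L_m(\varphi,p^z[x\mapsto0])\big). \tag{3}$$
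Fix $(k,m)$ and multiply (3) by $\mu_c(k,m)$. Two oracle calls now evaluate the right-hand side. We interpolate at $z=1,\dots,n+1$, and the coefficient of $z^k$ is the corresponding term of (2). ∎

This proof does not use that $\varphi$ is Boolean. It computes the expected scores of any rational-valued $h$ from a procedure for $\mathsf{EV}(h,\cdot)$, and we will also use it in that form.

### 3.2 From Expected Values to Expected Scores

A general score has no efficiency property, so we cannot follow the argument given in [16] for the Shapley value. Instead, we determine what information the scores of all subgames retain, and then use symmetry to extract it in polynomial time. We begin with an interpolation lemma. For $g:2^V\to\mathbb Q$, let
$$M_{j,k,i}(g,p)=\sum_{\substack{Y,Z\subseteq V\\ |Y|=j,\ |Z|=k,\ |Y\cap Z|=i}}\Pi_p(Y)\,g(Z).$$

**Lemma 3.6.** *All numbers $M_{j,k,i}(g,p)$ can be computed in polynomial time from an oracle for $\mathsf{EV}(g,\cdot)$.*

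*Proof.* For $u,v,w>0$, put $a_y=v(1-p_y+uwp_y)$, $b_y=1-p_y+up_y$, and $p'_y=a_y/(a_y+b_y)\in(0,1)$. Summing over $Y$ first, we get
$$\sum_{j,k,i}M_{j,k,i}(g,p)\,u^jv^kw^i=\sum_Z g(Z)\prod_{y\in Z}a_y\prod_{y\notin Z}b_y=\mathsf{EV}(g,p')\prod_y(a_y+b_y).$$
The left-hand side has degree at most $n$ in each variable, so we can interpolate it on $\{1,\dots,n+1\}^3$. ∎

Call $h$ *silent* if $\mathsf{Score}_c(h,Z,x)=0$ for all $x\in Z\subseteq V$. For $r\ge0$, let $H_r$ be the space of functions $2^V\to\mathbb Q$ that vanish on all sets of size at most $r$. Let $\bar h(Y)$ be the mean of $h$ over the sets of size $|Y|$.

**Lemma 3.7.** *Let $h\in H_r$ be silent.*

*(i) If $d_c(m)=0$ for all $m>r$, then $h=0$.*

*(ii) If $d_c(m)\le1$ for all $m>r$, then $h=\bar h$.*

*Proof.* Consider any nonzero silent $g\in H_r$, and let $m>r$ be the least size of a set on which $g$ is nonzero. Then $\hat g$ vanishes on smaller sets and agrees with $g$ on sets of size $m$. For $|Z|=m$, Fact 3.2 gives $\mu_c(m,m)\,g(Z)=0$. Hence $d_c(m)\ne0$, which proves (i).

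Under the hypothesis of (ii), we must then have $\mu_c(m+1,m)\ne0$. For $|Z|=m+1$ and $x\in Z$, Fact 3.2 reads
$$0=\mu_c(m+1,m+1)\,\hat g(Z)+\mu_c(m+1,m)\Big(\sum_{y\in Z}g(Z\setminus\{y\})-g(Z\setminus\{x\})\Big).$$
So $g(Z\setminus\{x\})$ does not depend on $x\in Z$. Any two sets of size $m$ are linked by a sequence of exchanges of one element. Therefore $g$ is a nonzero constant on the sets of size $m$. (This is trivial when $m=n$.)

Now let $\pi$ be a permutation of $V$. The function $h-h\circ\pi$ is silent, lies in $H_r$, and sums to zero over the sets of each size. By the previous paragraph, it must be zero. Thus $h(Y)$ depends only on $|Y|$. ∎

**Lemma 3.8.** *Let $c$ be tractable, and let $\Lambda$ be either the map $h\mapsto h$ or the map $h\mapsto h-\bar h$. Suppose that $\Lambda h=0$ for all silent $h\in H_r$. Then, for every $h\in H_r$ and every $p$, we can compute $\mathsf{EV}(\Lambda h,p)$ in polynomial time from an oracle for the expected scores of $h$.*

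*Proof.* We look for rational numbers $\tau(j,k,i,e)$, with $0\le j,k,i\le n$ and $e\in\{0,1\}$, such that for all $h\in H_r$ and $Y\subseteq V$,
$$(\Lambda h)(Y)=\sum_{x\in V}\sum_{Z\subseteq V}\tau\big(|Y|,|Z|,|Y\cap Z|,[x\in Y]\big)\,\mathsf{Score}_c(h,Z,x). \tag{4}$$

*Existence.* The linear form $h\mapsto(\Lambda h)(Y)$ on $H_r$ vanishes wherever all the scores vanish. It is therefore a linear combination of the scores, with rational coefficients $\theta(Y,Z,x)$ indexed by the pairs $x\in Z$. The space $H_r$, the map $\Lambda$ and the scores are all compatible with renaming variables. So, for every permutation $\pi$, the numbers $\theta(\pi Y,\pi Z,\pi x)$ are valid coefficients too, and so is their average over $\pi$. This average depends only on the orbit of $(Y,Z,x)$. As $x\in Z$, the orbit is determined by the four arguments of $\tau$ in (4).

*Computation.* It suffices to impose (4) for the indicator functions $\mathbf 1_E$ of single sets $E$ with $|E|>r$. By symmetry, one pair $(Y,E)$ for each possible triple $(|Y|,|E|,|Y\cap E|)$ is enough. This gives $O(n^3)$ linear equations in $O(n^3)$ unknowns, and we can write them down explicitly.

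The left-hand side is $[Y=E]$ for the first choice of $\Lambda$, and $[Y=E]-[|Y|=|E|]/\binom n{|E|}$ for the second. On the right, fix $x$ and put $F=E\cup\{x\}$. The value $\mathsf{Score}_c(\mathbf 1_E,Z,x)$ is zero unless $F\subseteq Z$. When $F\subseteq Z$, it equals $c(|Z|,|E|-1)$ if $x\in E$, and $-c(|Z|,|E|)$ otherwise. The number of sets $Z\supseteq F$ with $|Z|=k$ and $|Y\cap Z|=i$ is
$$\binom{|Y\setminus F|}{i-|Y\cap F|}\binom{n-|Y\cup F|}{k-i-|F\setminus Y|}.$$
The system is consistent, so Gaussian elimination finds a solution $\tau$ in polynomial time.

*Taking expectations.* Let $s_x(Z)=\mathsf{Score}_c(h,Z,x)$, so that the oracle evaluates $\mathsf{EV}(s_x,\cdot)$. Multiply (4) by $\Pi_p(Y)$, sum over $Y$, and split according to whether $x\in Y$:
$$\mathsf{EV}(\Lambda h,p)=\sum_{x}\sum_{j,k,i}\Big(p_x\,\tau(j,k,i,1)\,M_{j,k,i}(s_x,p[x\mapsto1])+(1-p_x)\,\tau(j,k,i,0)\,M_{j,k,i}(s_x,p[x\mapsto0])\Big).$$
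Lemma 3.6 computes every term. ∎

*Proof of Theorem 3.4, sufficiency in Cases 1 and 2.* In Case 1, the function $h=\varphi-\varphi(\emptyset)$ lies in $H_0$ and has the same scores as $\varphi$. Lemmas 3.7(i) and 3.8 give $\mathsf{EV}(h,p)$, and we add $\varphi(\emptyset)$.

In Case 2, fix $r$ such that $d_c(m)\le1$ for all $m>r$. Let $\varphi_0(E)=[|E|\le r]\,\varphi(E)$ and $h=\varphi-\varphi_0\in H_r$. We can list the models of $\varphi_0$ in polynomial time. This gives its expected values and, by Proposition 3.5, its expected scores. Subtracting the latter from the oracle's answers yields the expected scores of $h$.

By Lemmas 3.7(ii) and 3.8, we can now compute $\mathsf{EV}(h-\bar h,p')$ for any $p'$. When $p'$ is the indicator vector of a set $Y$, this number is $h(Y)-\bar h(Y)$. Since $h(Y)$ can be evaluated, one set $Y$ of each size reveals all of $\bar h$. The distribution of $|Z|$ under $\Pi_p$ is given by the coefficients of $\prod_y(1-p_y+zp_y)$, so we obtain $\mathsf{EV}(\bar h,p)$. We return
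$$\mathsf{EV}(\varphi_0,p)+\mathsf{EV}(h-\bar h,p)+\mathsf{EV}(\bar h,p). \qquad ∎$$

Case 1 uses reasonableness only to obtain $\varphi(\emptyset)$. If the class is closed under conjunction or disjunction with a fresh variable $x$, the oracle supplies this bit: give $x$ probability $1$ and all other variables probability $0$. The proof therefore also yields the Banzhaf equivalence of [16], without its assumption of closure under conditioning.

### 3.3 Classes Closed under Padding

With padding, the first reduction of Proposition 3.5 can be reversed for every tractable coefficient function.

**Theorem 3.9.** *For every tractable $c$ and every class $\mathcal F$ closed under padding, $\mathsf{EScore}_c(\mathcal F)\equiv_{\mathsf P}\mathsf{Layer}_c(\mathcal F)$.*

*Proof.* Let $(\varphi,p,m,k)$ be an input of $\mathsf{Layer}_c(\mathcal F)$. If $m>n$, the answer is $0$. Otherwise, for $1\le i\le m$, take a set $T_i$ of $k-i$ new variables. For $x\in V$ and $Z\subseteq V$, let
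$$g_{x,i}(Z)=\mathsf{Score}_c(\varphi^{T_i},Z\cup T_i,x).$$
The oracle evaluates $\mathsf{EV}(g_{x,i},\cdot)$ if we give probability $1$ to the variables of $T_i$. When $|Z|=i$ there are exactly $k$ players, so Fact 3.2 gives
$$g_{x,i}(Z)=\sum_{S\subseteq Z,\ x\in S}\mu_c(k,|S|)\,\hat\varphi(S).$$
The summand does not depend on $i$. By Möbius inversion, every $Y$ of size $m$ satisfies
$$[x\in Y]\,\mu_c(k,m)\,\hat\varphi(Y)=\sum_{i=1}^m(-1)^{m-i}\sum_{Z\subseteq Y,\ |Z|=i}g_{x,i}(Z).$$
Put $p'_y=p_y/(1+p_y)$ and $\Gamma=\prod_y(1+p_y)$, so that $\prod_{y\in Y}p_y=\Gamma\,\Pi_{p'}(Y)$. Multiplying by this number and summing over $Y$ and $x$ gives
$$m\,\mu_c(k,m)\,\mathsf L_m(\varphi,p)=\Gamma\sum_{x\in V}\sum_{i=1}^m(-1)^{m-i}M_{m,i,i}(g_{x,i},p').$$
Lemma 3.6 computes the right-hand side. The other reduction is Proposition 3.5. ∎

*Proof of Theorem 3.4, sufficiency in Cases 3 and 4.* Suppose that a polynomial bounds $d_c(m)$ for all $m>r$, where $r=0$ in Case 3. For each $m$ with $r<m\le n$, we find $k=m+d_c(m)$ by search, apply Theorem 3.9, and divide by $\mu_c(k,m)$. This gives $\mathsf L_m(\varphi,p)$. The layers with $m\le r$ are computed directly from the values of $\varphi$ on sets of size at most $r$. We conclude by (1). ∎

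### 3.4 Separations

To prove necessity, we hide a counting problem in a part of the function that the scores do not detect. Call $h$ *$m$-balanced* if it vanishes on all sets of size other than $m$ and satisfies $\hat h=h$. This is a form of the classical notion of null design [13].

Linear combinations of $m$-balanced functions are $m$-balanced. The product of an $m$-balanced and an $m'$-balanced function on disjoint sets of variables is $(m+m')$-balanced, because Möbius coefficients multiply. For two variables $u$ and $v$, the function $[u\in E]-[v\in E]$ on $\{u,v\}$ is $1$-balanced.

**Lemma 3.10.** *If $h$ is $m$-balanced and $d_c(m)\ge|T|+2$, then $h^T$ is silent.*

*Proof.* By Fact 3.2, the score of $x$ in $Z$ is zero if $|Z|<m$. Otherwise it equals
$$\mu_c(|Z|,m)\,\big(h^T(Z)-h^T(Z\setminus\{x\})\big).$$
The second factor can be nonzero only if $|Z\cap V|\le m+1$. In that case $|Z|\le m+|T|+1$, and the first factor is zero. ∎

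**Lemma 3.11.** *Let $m\ge3$ and $s=\lfloor m/3\rfloor$. To each CNF $\psi$ on $s$ variables one can associate a monotone Boolean function $\varphi_{m,\psi}$ on $2m$ variables, evaluable in polynomial time, such that:*

*(a) $\varphi_{m,\psi}=b_m+\frac12h_\psi$, where $h_\psi$ is $m$-balanced, $b_m$ does not depend on $\psi$, and $\mathsf{EV}(b_m,\cdot)$ is computable in polynomial time;*

*(b) $\#\psi$ is computable in polynomial time from one expected value of $\varphi_{m,\psi}$.*

*Proof.* On the variables $1,\dots,6$, consider the standard design with triples
$$123,\ 124,\ 135,\ 146,\ 156,\ 236,\ 245,\ 256,\ 345,\ 346.$$
Each variable lies in five of these triples and each pair in two. Hence every set of size four contains $10-5-5+2=2$ of them.

Let $g$ be $+1$ on the listed triples, $-1$ on the other ten triples, and $0$ elsewhere. Then $\sum_{S\subseteq Z}g(S)=0$ when $|Z|=4$. By double counting, the same holds when $|Z|>4$. When $|Z|\le3$, the sum equals $g(Z)$. So $g$ is $3$-balanced.

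Let $g'$ be obtained from $g$ by exchanging the variables $5$ and $6$, and put
$$h_0=(g+g')/2,\qquad h_1=(g-g')/2.$$
Both are $3$-balanced. On each triple, exactly one of them is nonzero, and its value is $\pm1$. Moreover, $h_0(123)=h_1(135)=1$.

Write $m=3s+\rho$. Take $s$ blocks of six variables and $\rho$ blocks $\{u_j,v_j\}$ of two variables. With $E_i$ denoting the part of $E$ in the $i$-th block of six, define
$$h_\psi(E)=\sum_{\sigma\in\{0,1\}^s}\big(2\psi(\sigma)-1\big)\prod_{i=1}^s h_{\sigma_i}(E_i)\prod_{j=1}^{\rho}\big([u_j\in E]-[v_j\in E]\big).$$
This function is $m$-balanced. Call $E$ *regular* if it contains exactly half of every block. If $E$ is not regular, then $h_\psi(E)=0$. If $E$ is regular, exactly one $\sigma$ contributes to the sum. That $\sigma$ can be read off $E$, and $h_\psi(E)=\pm1$.

Let $b_m(E)=[|E|>m]+\frac12[E\text{ is regular}]$ and $\varphi_{m,\psi}=b_m+\frac12h_\psi$. This function is Boolean and evaluable in polynomial time. It is monotone, since it is $0$ below size $m$ and $1$ above size $m$. The probability that $|E|>m$ comes from the distribution of $|E|$, and the probability that $E$ is regular is a product over the blocks. This proves (a).

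For (b), let $p^*$ assign the probabilities $(1,\frac12,1,0,\frac12,0)$ to each block of six, and $(1,0)$ to each pair $(u_j,v_j)$. In a block of six, the only triples of positive probability are $123$ and $135$. So $h_0$ and $h_1$ both have expected value $\frac14$, and
$$\mathsf{EV}(\varphi_{m,\psi},p^*)=\mathsf{EV}(b_m,p^*)+\tfrac12\,4^{-s}\,(2\,\#\psi-2^s). \qquad ∎$$

We represent $\varphi_{m,\psi}^T$ by $\psi$ and the lists of its ordinary and padding variables. Combining the two lemmas with Proposition 3.5 gives:

$(\ast)$ *If $d_c(m)\ge|T|+2$, the expected scores of $\varphi^T_{m,\psi}$ equal those of $b_m^T$, which are computable in polynomial time.*

A CNF of size at most $s$ can be viewed as having exactly $s$ variables. This only multiplies its count by a known power of two.

*Proof of Theorem 3.4, necessity.* In each case we assume that the condition on $d_c$ fails, and build a class for which $\mathsf{EV}(\mathcal F)\not\le_{\mathsf P}\mathsf{EScore}_c(\mathcal F)$.

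*Case 2.* The set $B=\{m\ge3:d_c(m)\ge2\}$ is infinite. Let $\mathcal F$ consist of the functions $\varphi_{m,\psi}$ with $m\in B$. This class is evaluable, and $\mathsf{EScore}_c(\mathcal F)$ is solvable in polynomial time by $(\ast)$. A reduction would therefore give a polynomial-time algorithm for $\mathsf{EV}(\mathcal F)$.

Choose $\rho\in\{0,1,2\}$ such that $3s+\rho\in B$ for infinitely many $s$. On input $(\psi,1^s)$, run that algorithm on $(\varphi_{3s+\rho,\psi},p^*)$ with a polynomial clock, and apply Lemma 3.11(b). The result is correct for infinitely many $s$, contradicting (H).

*Case 4.* We can choose integers $3\le m_1<m_2<\cdots$ such that
$$d_c(m_i)\ge m_i^{\,i}+2\qquad\text{and}\qquad m_{i+1}\ge4^{m_i}. \tag{5}$$
Let $\mathcal F$ consist of all functions $\varphi^T_{m_i,\psi}$. It is evaluable and closed under padding. Suppose that a reduction exists, and choose $\rho\in\{0,1,2\}$ such that infinitely many $m_i$ are congruent to $\rho$ modulo $3$.

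On input $(\psi,1^s)$, put $m=3s+\rho$ and simulate the reduction on $(\varphi_{m,\psi},p^*)$ for $m^a$ steps. Here $a$ is a constant large enough for the reduction to finish whenever $m$ is one of the $m_i$. We answer a call about $\varphi^T_{m',\psi'}$ as follows.

- If $4^{m'}\le m$, we compute expected values by enumerating the subsets of the $2m'$ ordinary variables, and apply Proposition 3.5.
- Otherwise, we return the expected score for $b^T_{m'}$.

This takes polynomial time. Suppose that $m=m_i$ with $i\ge a$, and consider a call with $m'=m_j$. If $j<i$, the first rule applies and is exact. If $j\ge i$, then $|T|\le m^a\le m_j^{\,j}\le d_c(m_j)-2$, and the second rule is exact by $(\ast)$. We thus obtain $\#\psi$ for infinitely many $s$, contradicting (H).

*Case 1.* Let $A_m$ be the conjunction of $m$ variables. By Fact 3.2, $A_m^T$ is silent whenever $|T|<d_c(m)$. Fix $m$ with $d_c(m)\ge1$, and a decidable language $X\notin\mathsf P$. Let each word $w$ represent the function $[w\in X]\,A_m$. This class is reasonable, because every value on $\emptyset$ is $0$. All its expected scores are zero, whereas its expected values decide $X$.

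*Case 3.* If $d_c(m)=\infty$ for some $m$, we use the class of Case 1 for this $m$, together with all its paddings. Otherwise, no polynomial bounds $d_c(m)$ even for almost all $m$, and we choose a sequence as in (5). Let $(1^{m_i},T)$ represent $\beta_iA^T_{m_i}$, for bits $\beta_i$ defined below. This class is reasonable and closed under padding.

Enumerate the oracle machines so that each occurs infinitely often. To define $\beta_i$, run the $i$-th machine for $m_i^{\,i}$ steps on $(1^{m_i},\emptyset)$ with all probabilities equal to $1$. Answer calls concerning $m_j$ with $j<i$ exactly, and answer all other calls by $0$. Set $\beta_i=1$ if the machine outputs $0$, and $\beta_i=0$ otherwise.

A call concerning $m_j$ with $j\ge i$ has $|T|\le m_i^{\,i}<d_c(m_j)$. So all answers on members of the class are correct, whatever the later bits are. Any polynomial-time reduction occurs at some index $i$ large enough for the simulation to finish. Its output then differs from the expected value, which is $\beta_i$. ∎

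This completes the proof of Theorem 3.4. The sequence in (5) can be chosen computable, so all the separating classes are decidable. We do not claim polynomial-time membership for the classes built from (5). In Case 2, membership is decidable in polynomial time, and (H) is needed only because $B$ may be very sparse.

**Corollary 3.12.** *Let $c$ be tractable. Suppose there is a polynomial $Q$ such that every interval $[s,Q(s)]$, $s\ge1$, contains an integer $m$ with $d_c(m)\ge2$. Then there is an evaluable class $\mathcal F$ of monotone functions for which $\mathsf{EScore}_c(\mathcal F)$ is solvable in polynomial time and $\mathsf{EV}(\mathcal F)$ is $\#\mathsf P$-hard.*

*Proof.* Take the class of Case 2. Given a CNF on $s$ variables, find $m\in B\cap[3s,Q(3s)]$ by computing $\mu_c(m,m)$ and $\mu_c(m+1,m)$ for each candidate. Add unused variables to the CNF and apply Lemma 3.11(b). ∎

**Example 3.13.** Expected leave-two-out scores are equivalent to expected values on every evaluable class. Expected leave-three-out scores are easy on an evaluable class whose expected values are $\#\mathsf P$-hard. They become equivalent to expected values once that class is closed under padding.

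## 4 DD Circuits

A Boolean circuit is *deterministic and decomposable* (d-D) if no assignment satisfies two inputs of the same $\lor$-gate, and the inputs of each $\land$-gate have pairwise disjoint sets of variables. Its size $|C|$ is its number of wires. The identities of Section 3.1 lead to a faster algorithm for these circuits. It uses gradients, as in [1, 10].

**Theorem 4.1.** *Given a d-D circuit $C$ on $n$ variables, probabilities $p$, and the values $c(k,\ell)$ for $\ell<k\le n$, the expected scores of all variables can be computed with $O(|C|\,n^2+n^3)$ arithmetic operations in total.*

*Proof.* Let $f$ be the multilinear polynomial $\mathsf{EV}(C,\cdot)$. Replacing $\land$, $\lor$ and $\lnot$ by product, sum and $a\mapsto1-a$ turns $C$ into an arithmetic circuit for $f$. By the theorem of Baur and Strassen [6], all partial derivatives of $f$ at a given point can be evaluated with $O(|C|+n)$ operations.

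Multiplying (3) by $t^m$ and summing over $m$ gives
$$\sum_{k,m}N^x_{k,m}\,z^kt^m=\Gamma_z\cdot t\,p^z_x\cdot(\partial_xf)(t\,p^z).$$
Let $G^x$ be the matrix of these values for $z,t\in\{1,\dots,n+1\}$. All the matrices $G^x$ are obtained from $(n+1)^2$ gradients.

We have $G^x=WN^xW^{\mathsf T}$, where $W$ is the Vandermonde matrix $(z^k)_{z,k}$. Extend $\mu_c$ by zeros to a matrix indexed by $\{0,\dots,n\}^2$. By (2), the expected score of $x$ is the entrywise inner product of $G^x$ with $W^{-\mathsf T}\mu_cW^{-1}$. The latter matrix does not depend on $x$ and costs $O(n^3)$ operations, as do the $n$ inner products. ∎

## 5 Probabilistic Databases

**Databases and queries.** Fix a finite signature of relation names of positive arity and an infinite set of constants. A *tuple-independent database* (TID) is a finite set $D$ of facts with probabilities $p$. A Boolean query $q$ defines the class $\mathcal F_q$, in which $D$ represents the function $E\mapsto q(E)$ on $2^D$. Probabilistic query evaluation, $\mathrm{PQE}(q)$, is the problem $\mathsf{EV}(\mathcal F_q)$. We write $\mathsf{EScore}_c(q)$ and $\mathsf{Layer}_c(q)$ for the other two problems on this class.

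**Arbitrary queries.** The class $\mathcal F_q$ is always reasonable, as $q(\emptyset)$ is a fixed bit. It is evaluable when $q$ has polynomial-time data complexity. Cases 1 and 2 of Theorem 3.4 therefore give the following.

**Corollary 5.1.** *Let $c$ be tractable. If $c(k,k-1)\ne0$ for all $k\ge1$, as for the Banzhaf value, then $\mathsf{EScore}_c(q)\equiv_{\mathsf P}\mathrm{PQE}(q)$ for every Boolean query $q$. If $d_c(m)\le1$ for almost all $m$, the equivalence holds for every $q$ of polynomial-time data complexity.*

**Queries closed under homomorphisms.** We say that $q$ is *closed under homomorphisms* if there is a finite set $A$ of constants such that $q(E)\le q(E')$ whenever some homomorphism from $E$ to $E'$ fixes $A$ pointwise. Examples are unions of conjunctive queries (UCQs) and Datalog queries, with or without constants.

Adding a fact on new constants may change the answer to such a query, so it does not in general amount to padding. Nevertheless, the conclusion of Theorem 3.9 still holds.

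**Theorem 5.2.** *Let $c$ be tractable and let $q$ be closed under homomorphisms. Then $\mathsf{EScore}_c(q)\equiv_{\mathsf P}\mathsf{Layer}_c(q)$. In particular, $\mathsf{EScore}_c(q)\equiv_{\mathsf P}\mathrm{PQE}(q)$ if some polynomial bounds $d_c(m)$ for all $m$. Finitely many exceptions are allowed when $q$ has polynomial-time data complexity.*

To prove this, we pad with new facts anyway and compute the error that they introduce. Call a set of facts *fresh* for a database if its argument positions hold pairwise distinct constants, none of which occurs in the database or in $A$.

Fix a relation name $R$. If $T$ and $T'$ are nonempty sets of $R$-facts, each fresh for $E$, then $E\cup T$ and $E\cup T'$ map homomorphically to each other. We can therefore define
$$\delta(E)=q(E\cup T)-q(E)$$
independently of $T$. A fresh fact can be mapped onto any fact with the same relation name, which gives two properties:

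- (F1) If $E$ contains an $R$-fact, then $\delta(E)=0$.
- (F2) If $E$ contains an $R'$-fact and $T'$ is a fresh set of $R'$-facts, then $\delta(E\cup T')=\delta(E)$.

Let $\delta_\ell(E)=[|E|=\ell]\,\delta(E)$.

**Lemma 5.3.** *Given a TID $(D,p)$ and integers $0\le\ell<J<K$ in unary with $c(K,J)\ne0$, we can compute $\mathsf{EV}(\delta_\ell,p)$ in polynomial time from an oracle for $\mathsf{EScore}_c(q)$.*

*Proof.* We first compute $\mathsf{EV}(\delta_J,p)$ on an arbitrary TID. For $0\le i\le J$, take a fresh set $T_i$ of $K-i\ge1$ facts over $R$, and pick $f_i\in T_i$. For $Z\subseteq D$, put $g_i(Z)=\mathsf{Score}_c(q,Z\cup T_i,f_i)$. The oracle evaluates $\mathsf{EV}(g_i,\cdot)$ if we give probability $1$ to the facts of $T_i$.

The marginal contribution of $f_i$ is zero on every coalition that contains another fact of $T_i$. So, for $|Z|=i$,
$$g_i(Z)=\sum_{E\subseteq Z}c(K,|E|)\,\delta(E).$$
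Applying Möbius inversion on each set of size $J$ and taking expectations, we get
$$c(K,J)\,\mathsf{EV}(\delta_J,p)=\sum_{i=0}^J(-1)^{J-i}M_{J,i,i}(g_i,p).$$
Lemma 3.6 computes the right-hand side.

We now turn to $\delta_\ell$. If $\ell=0$, the answer is $\delta(\emptyset)\,\Pi_p(\emptyset)$, and $\delta(\emptyset)$ is a constant depending only on $q$ and $R$. Otherwise, list the facts of $D$ as $y_1,\dots,y_n$ and condition on the first one that is present.

Build a TID $D_t$ from $y_t,\dots,y_n$ by giving $y_t$ probability $1$ and adding $J-\ell$ fresh facts of probability $1$ with the same relation name as $y_t$. Let $e_t$ be the expected value of $\delta_J$ on $D_t$, which we can compute by the first part. By (F2),
$$\mathsf{EV}(\delta_\ell,p)=\sum_{t=1}^n e_t\;p_{y_t}\prod_{u<t}(1-p_{y_u}). \qquad ∎$$

*Proof of Theorem 5.2.* One reduction is Proposition 3.5. For the other, let $\varphi$ be the function represented by $D$. The proof of Theorem 3.9 needs only the expected values of functions of the form
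$$g(Z)=\mathsf{Score}_c(\varphi^T,Z\cup T,x)\qquad(Z\subseteq D),$$
where $x\in D$ and $d=|T|$ is given in unary. We show how to compute them.

Let $R$ be the relation name of $x$, and identify $T$ with a fresh set of $d$ facts over $R$. For $E\subseteq D\setminus\{x\}$ and $T'\subseteq T$, property (F1) gives
$$q(E\cup T'\cup\{x\})-q(E\cup T')=q(E\cup\{x\})-q(E)-[T'\ne\emptyset]\,\delta(E).$$
For $\ell<j$, put $\eta(j,\ell)=\sum_{i=1}^d\binom di\,c(j+d,\ell+i)$. Then, whenever $x\in Z$,
$$g(Z)=\mathsf{Score}_c(q,Z\cup T,x)+\sum_{E\subsetneq Z}\eta(|Z|,|E|)\,\delta(E),$$
where the sets $E$ that contain $x$ contribute nothing, by (F1).

The expectation of the first term is one oracle call, with probability $1$ on $T$. The second term, summed over the sets $Z\ni x$ with weights $\Pi_p(Z)$, equals
$$p_x\sum_{0\le\ell<j\le n}\eta(j,\ell)\,M_{j,\ell,\ell}(\delta_\ell,p[x\mapsto1]).$$
If $\eta(j,\ell)\ne0$, then $c(K,J)\ne0$ for $K=j+d$ and some $J$ with $\ell<J<K$. Lemmas 5.3 and 3.6 then compute the corresponding summand. This proves $\mathsf{Layer}_c(q)\le_{\mathsf P}\mathsf{EScore}_c(q)$.

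The statements about $\mathrm{PQE}(q)$ follow by adding up the layers, as in Section 3.3. ∎

**Unions of conjunctive queries.** Dalvi and Suciu [9] proved that, for a UCQ $q$, the problem $\mathrm{PQE}(q)$ is solvable in polynomial time if $q$ is *safe* and is $\#\mathsf P$-hard otherwise. For nonnegative coefficients, we can identify the hard pairs $(c,q)$ under a stronger assumption. Let **(H⁺)** be the statement that, for some $\varepsilon>0$, (H) holds even for algorithms running in time $O(2^{s^\varepsilon})$.

**Corollary 5.4.** *Let $c$ be tractable and nonnegative, and let $q$ be a UCQ. If $q$ is unsafe and some polynomial bounds $d_c$, then $\mathsf{EScore}_c(q)$ is $\#\mathsf P$-hard. Under (H⁺), it is $\#\mathsf P$-hard in no other case.*

*Proof.* Hardness follows from Theorem 5.2. If $q$ is safe, the problem is solvable in polynomial time by Proposition 3.5. It remains to treat the case where no polynomial bounds $d_c$.

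Since $c$ is nonnegative, $\kappa(m)=m+d_c(m)$ is the least $k$ such that $c(k,\ell)>0$ for some $\ell$ with $m-1\le\ell<k$. So $\kappa$ is nondecreasing. It follows that, for each $e$, infinitely many $m$ satisfy $\kappa(m)>m^e$.

Suppose that #SAT reduces to $\mathsf{EScore}_c(q)$ in time $s^a$ on formulas of size at most $s$, for $s\ge2$. Fix an integer $b>1/\varepsilon$. On input $(\psi,1^s)$, put $m=\lfloor s^{1/b}\rfloor$ and simulate the reduction for $s^a$ steps. We answer its calls through Proposition 3.5, computing the layers of index below $m$ by enumeration and treating all other layers as zero. This takes time $s^{O(m)}=O(2^{s^\varepsilon})$.

Now let $s=m^b$ with $\kappa(m)>m^{ab}$. Every queried database has fewer than $\kappa(m)$ facts. Since $\kappa$ is nondecreasing, every neglected layer is multiplied by a value of $\mu_c$ that is zero. The simulation is therefore correct for infinitely many $s$, contradicting (H⁺). ∎

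## 6 Related Work

**Shapley-like scores.** The framework and the reduction from expected scores to expected values are due to [16], and the expected Shapley value was axiomatized in [8]. Our interpolation arguments follow the method of [11, 16, 20]. For non-probabilistic Shapley values, equivalences with counting are known under closure assumptions on the class [15] or structural assumptions on the query [7]. The latter work also adds homomorphic copies of facts to a database. Azúa and Bertossi [3] prove a dichotomy for the causal-effect score of self-join-free conjunctive queries on TIDs, and remark on an extension to UCQs. Multiplied by $p_x$, their score is the expected leave-one-out score, which falls under Corollary 5.1.

**SHAP-like indices.** Van den Broeck et al. [20] show that the SHAP score is equivalent to the computation of expected values. Apart from [16], the work closest to ours is that of Barceló, Cominetti and Morgado [5]. They extend this equivalence to all nonnegative cardinality-based indices that give positive weight to the empty coalition, exhibit an index for which it fails, and ask for a characterization.

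Their games are conditional expectations on a fixed set of players. Here the set of players is random, and the coefficients may be signed and may vary arbitrarily with its size. The sufficiency in Case 1 of Theorem 3.4 is the counterpart of their theorem in our setting. The reductions for positive delay and the matching necessary conditions have no counterpart in [5] or [16].

**Kernels and symmetry.** Games that semivalues cannot distinguish are described in [2], and linear symmetric values are analyzed through the symmetric group in [14]. These works concern the scores of one fixed set of players, whereas Lemma 3.7 concerns all subgames at once. Reducing an invariant system to its orbits, as in Lemma 3.8, is a standard technique; see [18] for its use on the Boolean cube. Balanced functions and their products come from the theory of null designs and harmonic multilinear polynomials [12, 13].

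## 7 Conclusion

For tractable coefficients, the delay determines whether expected scores are equivalent to expected values on all reasonable classes and, assuming (H) for necessity, on all evaluable classes, with or without closure under padding. For databases, zero delay gives the equivalence for every Boolean query, and polynomial delay gives it for every query closed under homomorphisms.

Theorem 3.4 concerns all classes of a given kind, so an individual class may satisfy the equivalence even when the condition on the delay fails. In particular, we have not classified signed coefficient functions for a fixed UCQ. By Theorem 5.2, this amounts to finding which layers of the query's probability are hard to compute.

## References

[1] O. Abramovich, D. Deutch, N. Frost, A. Kara, D. Olteanu. Advancing fact attribution for query answering: aggregate queries and novel algorithms. *PVLDB* 18, 2025.

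[2] R. Amer, J. Derks, J. M. Giménez. On cooperative games, inseparable by semivalues. *Int. J. Game Theory* 32, 2003.

[3] F. Azúa, L. Bertossi. The causal-effect score in data management. arXiv:2502.02495, 2025.

[4] J. F. Banzhaf III. Weighted voting doesn't work: a mathematical analysis. *Rutgers Law Review* 19, 1965.

[5] P. Barceló, R. Cominetti, M. Morgado. When is the computation of a feature attribution method tractable? arXiv:2501.02356, 2025.

[6] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.

[7] M. Bienvenu, D. Figueira, P. Lafourcade. When is Shapley value computation a matter of counting? *PODS*, 2024.

[8] S. Borkotokey, S. Gowala, R. Kumar. The expected Shapley value on a class of probabilistic games. Preprint, 2023.

[9] N. Dalvi, D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM* 59(6), 2012.

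[10] A. Darwiche. A differential approach to inference in Bayesian networks. *J. ACM* 50(3), 2003.

[11] D. Deutch, N. Frost, B. Kimelfeld, M. Monet. Computing the Shapley value of facts in query answering. *SIGMOD*, 2022.

[12] Y. Filmus, E. Mossel. Harmonicity and invariance on slices of the Boolean cube. arXiv:1507.02713, 2015.

[13] J. E. Graver, W. B. Jurkat. The module structure of integral designs. *J. Combin. Theory Ser. A* 15, 1973.

[14] L. Hernández-Lamoneda, R. Juárez, F. Sánchez-Sánchez. Dissection of solutions in cooperative game theory using representation techniques. *Int. J. Game Theory* 35, 2007.

[15] A. Kara, D. Olteanu, D. Suciu. From Shapley value to model counting and back. *PODS*, 2024.

[16] P. Karmakar, M. Monet, P. Senellart, S. Bressan. Expected Shapley-like scores of Boolean functions: complexity and applications to probabilistic databases. *PODS*, 2024. arXiv:2401.06493.

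[17] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[18] A. Schrijver. New code upper bounds from the Terwilliger algebra and semidefinite programming. *IEEE Trans. Inform. Theory* 51, 2005.

[19] L. S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, 1953.

[20] G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *J. Artif. Intell. Res.* 74, 2022.
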